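\documentclass{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,booktabs,array,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Multi-Stage Resale of Transmission Rights\\ Leads to Monopoly Pricing in a Linear\\ Cournot Market with One Large Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A secondary market for Physical Transmission Rights (PTRs) lets a large generator buy rights in order to leave them idle. Free riding by small holders is usually expected to prevent this. We show that it only causes delay in a Cournot market with linear demand, a common marginal cost and complete information, where one generator is never short of rights and $n\ge3$ others have a common holding limit low enough that they use all they hold. Randomly matched pairs of forward-looking generators bargain for $T$ rounds. Equilibrium payoffs and prices are unique, and the price tends to the monopoly price as $T$ grows, whatever the primary allocation and the large generator's bargaining power. We bound the rate of convergence. When at least half of the meetings are between small generators, we find its exact form for large $n$.
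\end{abstract}

\section*{Introduction}

Interconnectors are meant to bring foreign competitors into concentrated electricity markets. Where access is sold as PTRs, a generator can export only as much as its rights allow, and a right that it leaves idle is unavailable to its rivals. A regulator can spread the rights over many holders in the primary auction. If they can be resold, however, the price of electricity depends on who holds them when resale ends.

Two forces act on this allocation. Concentrating the rights raises the profit of the industry, since a large holder restricts imports. But a small holder who keeps its rights enjoys the higher price without restricting anything, so each would like the others to sell. This is the free-rider problem of Grossman and Hart \cite{GH}. Joskow and Tirole \cite{JT} showed that it governs how many transmission rights a generator with market power obtains: a tender offer to dispersed holders obtains none. Gilbert, Neuhoff and Newbery \cite{GNN} likewise found that an efficiently arbitraged uniform-price auction gives generators no rights that enhance their market power. Kamien and Zang \cite{KZ90,KZ93} showed that free riding limits the monopolization of a Cournot industry by simultaneous or sequential acquisitions.

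De Belloy de Saint-Li\'enard, Marecek and Kungurtsev \cite{BMK} asked which allocations would emerge from a secondary market where generators trade PTRs in pairs. They bounded the price of a marginal trade and showed that withholding can survive. Each of their trades is valued by its direct effect on spot profits. Free riding concerns the trades that are expected to follow, so the question remains open for generators who look ahead. It is the counterpart, for rights, of the question that Allaz and Vila \cite{AV} answered for energy: in a linear duopoly, many rounds of forward trading lead to the competitive price.

Several ways around free riding are known. They use a control threshold that makes holders pivotal \cite{BL,HN}, offers conditional on the responses of others \cite{Segal}, multilateral renegotiation \cite{Gomes,GJ}, or strategies that punish a failure to contribute \cite{MM}. Without such devices the standard results are negative. One round of public bilateral offers generally misses the joint optimum when non-traders are affected \cite{Segal}, and so can arbitrarily long resale of an indivisible good \cite{JM}. Iaryczower and Oliveros \cite{IO} study delay when a principal bargains sequentially for the support of a group of agents. Our payoffs belong to the class of Segal \cite{Segal}, and resale before a deadline follows Jehiel and Moldovanu \cite{JM}. The method, backward induction on quadratic values, is that of \cite{AV,MT}.

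We show that unconditional bilateral trades in a divisible right are enough. Model 1 has linear demand, a common cost, complete information, one unconstrained generator and $n\ge3$ small generators with a common holding limit. We obtain:
\begin{itemize}
\item the equilibrium of Model 1, with all bounds on holdings and outputs enforced (Theorem~\ref{thm:eq});
\item its convergence to the monopoly price from every primary allocation (Theorem~\ref{thm:mon});
\item its speed: if at least half of the meetings are between small generators and $n$ is large, then $\tau n^2$ expected meetings with the large generator leave a fraction $(1+2\tau)^{-1/2}$ of the initial gap to the monopoly price (Theorem~\ref{thm:law});
\item convergence to the traders' joint optimum in a second model, which admits strategic local generators and cost differences between zones, but has unrestricted positions and lets the large generator make every offer (Theorem~\ref{thm:gen}).
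\end{itemize}
In Model 1, adding trading stages therefore has the opposite effect to the one found by Allaz and Vila.

\section{Cournot competition with transmission rights}
\subsection{Introduction to the model}

Generators $0,1,\dots,n$, with $n\ge3$, export from zone B to zone A. Their delivered marginal cost is $c=\alpha+\eta$, where $\alpha$ is the cost of energy in B and $\eta$ is a congestion charge of either sign. There are finitely many demand scenarios $s$. Inverse demand in A, net of price-taking local supply, is $P^s(Q)=D^s-eQ$ with $e>0$. We write
\[
\bar Q^s=\frac{D^s-c}{e},\qquad P^s_{\rm mon}=\frac{D^s+c}{2}
\]
for the competitive volume and the monopoly price.

The interconnector carries $K$ divisible rights. Each \emph{small} generator $j\in\{1,\dots,n\}$ holds $k_j\in[0,\bar k]$, where $\bar k>0$. The \emph{large} generator $0$ holds the remaining $K-M$, where $M=\sum_{j=1}^nk_j$. These limits arise, for example, if nobody may hold more rights than its plants can use, and only generator $0$ could fill the line. We put $M_{-j}=M-k_j$. Table~\ref{tab} collects the notation.

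\begin{assumption}\label{ass}
In every scenario, $(n+2)\bar k\le\bar Q^s\le2K-n\bar k$.
\end{assumption}

The first inequality makes the small generators use all their rights. The second ensures that generator $0$ is never short of rights. Generator $0$ need not start with more rights than the others (Corollary~\ref{cor}).

\begin{table}[t]
\centering
\begin{tabular}{m{1.6cm}m{6.1cm}}
\toprule
\textbf{Symbol}&\textbf{Definition}\\
\midrule
$k_j$, $\bar k$&Holding of a small generator, and its limit\\
$M$, $\widehat M$&Current and final total of the small holdings\\
$T$&Number of rounds of resale\\
$q$&Probability that a meeting involves generator $0$\\
$\omega=1-\theta$&Probability that generator $0$ then makes the offer\\
$V_i^t$, $W^t$&Payoff of $i$ and total payoff with $t$ rounds left\\
$m_T$&Ratio of $\E\widehat M$ to the initial $M$\\
\bottomrule
\end{tabular}
\caption{Notation for the secondary market.}
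\label{tab}
\end{table}

\subsection{Generation game}

After resale, the scenario is revealed and each generator $i$ chooses an output $y_i$ between zero and its holding. If demand is revealed before resale, the results apply to each scenario separately.

\begin{lemma}\label{lem:spot}
Under Assumption~\ref{ass}, the generation game has the unique equilibrium $y_j=k_j$ for $j\ge1$ and $y_0=(\bar Q^s-M)/2$. The price is $P^s_{\rm mon}-eM/2$.
\end{lemma}
\begin{proof}
Profits are strictly concave in own output. The equilibrium conditions are the optimality conditions for maximizing the strictly concave function $\bar Q^sQ-\frac12Q^2-\frac12\sum_iy_i^2$ over a box, where $Q=\sum_iy_i$. Hence the equilibrium is unique. The stated $y_0$ is the unconstrained best response, and $0\le y_0\le K-M$. The marginal profit of $j$ at $y_j=k_j$ is $e(\bar Q^s-M-2k_j)/2\ge0$.
\end{proof}

Measure money in units of $e/2$ and let $\bar Q=\E\bar Q^s$. Generator $j$ expects $\bar Qk_j-k_jM$. Up to a constant, generator $0$ expects $\bar Q(K-M)+M^2/2$. Every generator thus attaches the same reference price $\bar Q$ to a right. We record payments net of this price, which changes no incentives, and are left with
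\begin{equation}\label{eq:terminal}
V_0^0(k)=\tfrac12M^2,\qquad V_j^0(k)=-k_jM.
\end{equation}
These payoffs sum to $-M^2/2$.

\section{Model 1: A multi-stage secondary market}
\subsection{Description of the model}

The primary market delivers some $k\in[0,\bar k]^n$. Then $T$ rounds of resale take place. Fix $q\in(0,1]$ and $\omega\in[0,1]$, and let $\theta=1-\omega$. One pair is drawn in each round, independently of the past.
\begin{itemize}
\item With probability $q$, generator $0$ meets a uniformly drawn small generator. Generator $0$ is the proposer with probability $\omega$.
\item With probability $1-q$, a uniformly drawn pair of small generators meets. Each is the proposer with probability $1/2$.
\end{itemize}
The proposer offers a feasible reallocation of the pair's rights and a payment. The other party accepts or rejects, and an accepted trade is executed at once. Drawing all pairs with equal probability corresponds to $q=2/(n+1)$.

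All data and past moves are public. Generators are risk neutral, have no budget constraints and do not discount. An \emph{equilibrium} is a subgame perfect equilibrium in pure strategies, which may depend on the whole history.

\subsection{Resolution of the model}
\subsubsection*{1) Equilibrium trades}

\begin{theorem}[Equilibrium]\label{thm:eq}
Under Assumption~\ref{ass}, an equilibrium exists. There are numbers $\varepsilon_t\in[0,1]$, depending only on $t,n,q,\omega$, such that the following holds in every equilibrium, after every history, in a round followed by $t$ further rounds.
\begin{enumerate}
\item A small generator $j$ that meets generator $0$ leaves with the holding
\begin{equation}\label{eq:policy}
(1-\varepsilon_t)\,\frac{M_{-j}}{n-1}.
\end{equation}
\item Two small generators split their rights equally if $t\ge1$. If $t=0$, their trade affects neither payoffs nor the price.
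\end{enumerate}
Expected payoffs and the distribution of the price are the same in all equilibria.
\end{theorem}

The proof uses three lemmas. The first is the usual ultimatum argument. Continuation payoffs always exclude past payments.

\begin{lemma}\label{lem:barg}
Suppose that equilibrium continuation payoffs after a meeting are given by functions $V_i$ of the holdings. Suppose that the pair's joint value attains a maximum over its feasible trades, exceeding its current value by $g$. Then in every equilibrium the pair ends at a maximizer, the responder obtains its current value, and the proposer obtains its current value plus $g$. Such equilibrium play exists.
\end{lemma}
\begin{proof}
The responder secures its current value by rejecting. The proposer secures any gain below $g$ by offering a maximizer with a payment that the responder strictly prefers to rejection. The two gains sum to at most $g$, which gives the first claim. For existence, let the responder accept whenever it weakly gains.
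\end{proof}

We will show by induction that the values have the form
\begin{equation}\label{eq:form}
\begin{aligned}
V_0&=\tfrac12\big(X|k|^2+HM^2\big),\\
V_j&=-\tfrac12ak_j^2-\beta k_jM_{-j}\\
&\quad+\tfrac12\big(\gamma|k_{-j}|^2+\delta M_{-j}^2\big),\\
W&=V_0+\textstyle\sum_jV_j=-\tfrac12\big(Y|k|^2+vM^2\big),
\end{aligned}
\end{equation}
where $|\cdot|$ is the Euclidean norm. We use $(X,H,Y,v,\gamma,\delta)$ as coordinates and define the following linear functions of them:
\begin{align*}
u&=Y+v,&U&=u+(n-1)(\gamma+\delta),\\
J&=v+(n-2)\delta,&N&=(H-J)/2,\\
S&=Y+nv,&G&=U-(n-1)N,\\
R&=X+nH,&\Gamma&=X+Y+(n-2)\gamma,
\end{align*}
\[
L=n^2N+X-(n-1)Y-n(n-2)\gamma.
\]
Comparing coefficients in \eqref{eq:form} gives $a=X+H+U$ and $\beta=N+J$, so the six coordinates determine all the values. The payoffs \eqref{eq:terminal} have $H=v=1$ and $X=Y=\gamma=\delta=0$.

Up to terms free of $k_j$,
\[
V_0+V_j=-\tfrac12Uk_j^2+Nk_jM_{-j}.
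\]
If $U>0$, put
\[
\rho=N/U,\qquad\varepsilon=1-(n-1)\rho=G/U.
\]
The unconstrained maximizer is then $k_j=\rho M_{-j}$, and the surplus is $\frac12U(k_j-\rho M_{-j})^2$.

For two small generators, write $V_i+V_j=W-V_0-\sum_{l\ne0,i,j}V_l$. With $k_i+k_j$ fixed, this equals $-\frac14\Gamma(k_i-k_j)^2$ plus a constant. If $\Gamma\ge0$, the equal split is optimal, with surplus $\frac14\Gamma(k_i-k_j)^2$.

A prime will denote a coefficient one round earlier, given that this round involves generator $0$. A double prime will denote the same, given that it does not.

\begin{lemma}\label{lem:rec}
Suppose that $U>0$, that the trades just described are made, and that the surplus goes to the proposer. Then the form \eqref{eq:form} is preserved. With $\mu=1-(n-2)\rho$,
\begin{align}
nN'&=(n-1+\theta\mu)N+\mu J\nonumber\\
&\quad+(n-2)\big(\rho\delta+\rho^2(\gamma+\delta)\big),\label{eq:N}\\
\tfrac{n}{n-1}U'&=U+2\rho J+(1+\theta)\rho N-\rho^2(\gamma+\delta),\label{eq:U}\\
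\tfrac{n}{n-1}G'&=G-\varepsilon(J+\theta N)+\rho v+\rho^2u,\label{eq:G}\\
nS'&=(n-2\varepsilon)S+\varepsilon^2u,\label{eq:S}\\
nR'&=nR+\omega\varepsilon^2U,\label{eq:R}\\
nX'&=nX+\omega(1+\rho)^2U.\label{eq:X}
\end{align}
A round without generator $0$ leaves $G,S,R,L$ unchanged, and
\begin{equation}\label{eq:avg}
X''=\tfrac{n-2}{n-1}X,\quad U''=U+\tfrac{X-Y-(n-2)\gamma}{2n}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rec}.
\end{proof}

The main difficulty is to keep $\varepsilon$ in $[0,1]$ at every horizon, so that these trades respect the holding limits. The function $L$ is introduced for this purpose.

\begin{lemma}[Invariant region]\label{lem:cone}
(a) If $v>0$ and $Y,\gamma,\delta,N,G\ge0$, then $U>0$, $\varepsilon\in[0,1]$, the primed coefficients satisfy the same inequalities, $Y'>0$, and
\begin{equation}\label{eq:key}
G'\ge\frac{(1-\varepsilon)^2S}{n(n-1)}.
\end{equation}
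(b) The convex set $\mathcal C$ defined by $v>0$ and $X,Y,\gamma,\delta,N,G,L\ge0$ is preserved by both kinds of round.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cone}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
We show by induction that, with $t$ rounds left, an equilibrium exists and all equilibria have the same values $V^t$, of the form \eqref{eq:form} with coefficients in $\mathcal C$. We also show that $Y_t>0$ for $t\ge1$. The case $t=0$ is Lemma~\ref{lem:spot}.

Assume the claim for $t$, and consider the preceding round. By Lemma~\ref{lem:cone}(a), $U_t>0$ and $\varepsilon_t\in[0,1]$. Hence \eqref{eq:policy} lies in $[0,\bar k]$ and is the unique feasible maximizer of $V^t_0+V^t_j$. For two small generators the equal split is feasible. If $t\ge1$, it is the unique maximizer because $\Gamma_t\ge Y_t>0$. If $t=0$, every split has zero surplus and leaves the other payoffs in \eqref{eq:terminal} unchanged.

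Lemma~\ref{lem:barg} now determines all payoffs. The coefficient vector of $V^{t+1}$ is $q$ times the primed vector plus $1-q$ times the double-primed vector. It lies in $\mathcal C$ by Lemma~\ref{lem:cone}(b), and $Y_{t+1}\ge qY_t'>0$.
\end{proof}

\subsubsection*{2) Many rounds of resale}

Let $\widehat M$ be the total of the small holdings when resale ends, and define
\[
x_t=\frac{q\varepsilon_t}{n},\qquad m_T=\prod_{t<T}(1-x_t).
\]

\begin{theorem}[Monopolization]\label{thm:mon}
Let Assumption~\ref{ass} hold, with $n\ge3$, $q\in(0,1]$, $\omega\in[0,1]$ and $T\ge1$. In every equilibrium, from every primary allocation with small holdings totalling $M$,
\[
\E\widehat M=m_TM,\qquad m_T\le\frac{4n}{\sqrt{qT}}.
\]
Thus in each scenario the spot price $P^s$ satisfies
\[
\E\,|P^s-P^s_{\rm mon}|=\tfrac12e\,m_TM\longrightarrow0\quad\text{as }T\to\infty.
\]
\end{theorem}

We need a bound on the curvature $U_t$ that does not depend on $t$ or $n$.

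\begin{lemma}\label{lem:bound}
For all $t$, we have $U_t\le16$ and $(1-q)X_t\le24q$.
\end{lemma}
\begin{proof}
At $k=(\bar k,\dots,\bar k)$, a small generator secures $-n\bar k^2$ by never trading, and $W^t\le0$. Hence $\frac12nR_t\bar k^2=V_0^t\le n^2\bar k^2$. This gives $H_t\le R_t/n\le2$.

Since $J+N\le H$ and $\rho\le1/(n-1)$, equation \eqref{eq:U} gives $U'\le(1-1/n)U+4/n$. If $U\le16$, then \eqref{eq:X} gives $X'\le X+16n/(n-1)^2\le X+24/(n-1)$. Together with \eqref{eq:avg},
\begin{align*}
U_{t+1}&\le\Big(1-\frac qn\Big)U_t+\frac{4q}n+\frac{(1-q)X_t}{2n},\\
X_{t+1}&\le\Big(1-\frac{1-q}{n-1}\Big)X_t+\frac{24q}{n-1}.
\end{align*}
Both claims follow by induction from $U_0=1$ and $X_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mon}]
A meeting of small generators leaves $M$ unchanged. A meeting of $0$ and $j$ replaces it by $(1+\rho_t)M_{-j}$, whose average over $j$ is $(1-\varepsilon_t/n)M$. Hence $\E\widehat M=m_TM$.

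Payments cancel in the total payoff, so $W^t=-\frac12\E\widehat M^2$. At equal holdings, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
S_t\ge nm_t^2.
\end{equation}
By \eqref{eq:key}, $G_t'\ge(1-\varepsilon_t)^2m_t^2/n\ge m_t^2/n-\varepsilon_t$. Also $G_t=\varepsilon_tU_t\le16\varepsilon_t$ and $G''_t=G_t$. Therefore
\begin{equation}\label{eq:drift}
G_{t+1}-G_t\ge\frac{qm_t^2}{n}-17nx_t.
\end{equation}
Put $w_t=m_t^{-2}$. This sequence is nondecreasing, and $2x_tw_t\le w_{t+1}-w_t$. Since $0\le G_t\le16$, summation by parts gives
\begin{equation}\label{eq:abel}
\Big|\sum_{t<T}w_t(G_{t+1}-G_t)\Big|\le16w_T.
\end{equation}
Multiplying \eqref{eq:drift} by $w_t$ and summing, we obtain
\[
\frac{qT}n\le16w_T+\frac{17n}2w_T\le16nw_T.
\]
This is the bound on $m_T$. The statement on prices follows from Lemma~\ref{lem:spot} and $\widehat M\ge0$.
\end{proof}

\begin{corollary}\label{cor}
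Take one scenario, $\bar Q=(n+2)\bar k$ and $K=(n+1)\bar k$, and give each of the $n+1$ generators $\bar k$ rights. Without resale, every right is used and the markup is the Cournot markup $(D-c)/(n+2)$. As $T\to\infty$, the expected markup tends to $(D-c)/2$ and the expected share of idle rights tends to $n/(2n+2)$.
\end{corollary}
\begin{proof}
Assumption~\ref{ass} holds with equality. Apply Lemma~\ref{lem:spot} with $M=n\bar k$, and then Theorem~\ref{thm:mon}.
\end{proof}

\subsubsection*{3) The speed of monopolization}

The time scale $qT\asymp n^2$ in Theorem~\ref{thm:mon} cannot be improved in general. The next result covers uniform matching, since $2/(n+1)\le1/2$.

\begin{theorem}[Limit law]\label{thm:law}
In Model 1, uniformly in $q\in(0,\frac12]$ and $\omega\in[0,1]$,
\[
\lim_{n\to\infty}\ \sup_{T\ge0}\ \Big|m_T-\Big(1+\frac{2qT}{n^2}\Big)^{-1/2}\Big|=0.
\]
\end{theorem}
\begin{proof}
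See Appendix~\ref{app:law}.
\end{proof}

\subsection{An analysis of the first model}

The last three rounds show why free riding fails. Take $q=\omega=1$. The recursion gives
\[
\varepsilon_0=1,\qquad\varepsilon_1=0,\qquad\varepsilon_2=\frac{n-1}{n^2-2}.
\]
The last seller has nobody to free ride on, and sells everything. The seller before it expects the last purchase to raise the price, and by more when the others hold more. It therefore keeps exactly their average holding. This is free riding, but it makes one generator's holding depend on those of the others. One round earlier, a seller knows that keeping a right will induce its successor to keep more, which lowers the price. So it goes slightly below the average.

Inequality \eqref{eq:key} shows that this effect recurs at every horizon. If sellers merely match the average in one round while some joint profit remains unrealized, they undercut it in the round before. Each generator thus sells only as the others sell, although no contract says so.

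\begin{remark}[Division of the gain]
Start from equal small holdings. By \eqref{eq:SR} in Appendix~\ref{app:law}, resale raises total profit by at least $\frac12(1-m_T^2-8/n)M^2$. It raises the profit of generator $0$ by $(R_T-n)M^2/(2n)\le8M^2\ln(1/m_T)/n$. If $M>0$, $q\le\frac12$ and $qT/n^2\to\tau\in(0,\infty)$, its share of the gain is therefore $O(1/n)$. Almost all of the gain goes to the small generators.
\end{remark}

\section{Model 2: Strategic local generators}
\subsection{Description}

We now allow more general payoffs, at the cost of dropping the bounds on positions and fixing the protocol. Holdings $k_j$ are arbitrary real numbers, and $q=\omega=1$. Generator $0$ earns $\pi_0(M)$, where $\pi_0$ is any quadratic function. Generator $j$ earns $k_jr(M)$, where the margin $r$ is affine and strictly decreasing. We assume that the joint profit
\[
\Pi(M)=\pi_0(M)+Mr(M)
\]
is strictly concave, and denote its maximizer by $M^*$.

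For example, let zone A have a Cournot duopoly with marginal cost $\alpha_A$, as in \cite{BMK}. One duopolist is generator $0$, which can buy rights to block imports. The other does not trade rights. The importers deliver their holdings at cost $c$. If the interior Cournot formulas are used for all $M$, then
\[
\pi_0=\frac{(D-\alpha_A-eM)^2}{9e},\quad r=\frac{D+2\alpha_A-eM}3-c,
\]
and
\begin{equation}\label{eq:Mstar}
M^*=\frac{D+8\alpha_A-9(\alpha+\eta)}{4e}.
\end{equation}
This example ignores corner solutions and the line limit, both of which Model 1 enforces.

\subsection{Resolution of the model}

\begin{theorem}\label{thm:gen}
In Model 2, with $n\ge3$, an equilibrium exists and all equilibria have the same trades. For $T\ge2$ and every primary allocation $k$,
\[
\E(\widehat M-M^*)^2\le C\Big(1-\frac1{4n^3}\Big)^{T/2}|k|^2,
\]
where $C$ does not depend on $T$ or $k$.
\end{theorem}
\begin{proof}
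Rescale money and drop a constant, so that $\Pi=-\frac12(M-M^*)^2$ and $r=r_0-bM$ with $b>0$. In the last round, $0$ and $j$ maximize $\Pi(M)-M_{-j}r(M)$, which gives $\widehat M=M^*+bM_{-j}$. By Lemma~\ref{lem:barg},
\begin{align*}
W^1&=-\frac{b^2}{2n}\sum_jM_{-j}^2,\\
V_j^1&=k_j\Big(r_0-\frac bn\Big[M+\sum_{l\ne j}(M^*+bM_{-l})\Big]\Big),
\end{align*}
where the sums run over small generators. The term linear in $k_j$ has the same coefficient for all $j$, and $W^1$ has no linear term. We remove this term as a reference price. Then $V^1$ has the form \eqref{eq:form}, with $\gamma=\delta=0$ and
\[
nY_1=b^2,\quad nv_1=(n-2)b^2,\quad nN_1=b.
\]
Here $U_1>0$ and positions are unrestricted, so Lemma~\ref{lem:rec} applies with $\rho=1/((n-1)b)$. Since $\theta=0$, equations \eqref{eq:hub} below keep $\gamma=\delta=0$ at all horizons and give $Y_2,v_2>0$. By \eqref{eq:N} and \eqref{eq:G},
\begin{align*}
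n^2N_2&=(n-2)b^2+\tfrac{2n-3}{n-1}b>0,\\
n^2G_2&=(n-1)b^2-b+1>0.
\end{align*}
Lemma~\ref{lem:cone}(a) therefore applies for all $t\ge2$, and Lemma~\ref{lem:barg} gives existence and uniqueness.

For $t\ge2$ we have $U_t=u_t\le S_t$, so \eqref{eq:S} gives $S_{t+1}\le(1-\varepsilon_t/n)S_t$. By \eqref{eq:key},
\[
\varepsilon_{t+1}\ge G_{t+1}/S_t\ge(1-\varepsilon_t)^2/n^2.
\]
Hence $\max(\varepsilon_t,\varepsilon_{t+1})\ge1/(4n^2)$ and $S_{t+2}\le(1-1/(4n^3))S_t$. Finally, $\E(\widehat M-M^*)^2=-2W^T(k)\le S_T|k|^2$.
\end{proof}

\subsection{Possible regulatory policies}

\subsubsection{The primary auction}
The bound in Theorem~\ref{thm:mon} holds for every primary allocation. In Model 1, no auction format therefore changes the limiting price, even when bidders anticipate resale. Nor does a larger line or a larger number of small holders, as long as Assumption~\ref{ass} holds.

\subsubsection{Congestion charges and fines}
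A negative charge $\eta$ is proposed in \cite{BMK} as a remedy for withholding. A fine $\varphi$ per idle right has the same effect as lowering $\eta$ by $\varphi$, since the two differ only by a common reference price. While Assumption~\ref{ass} holds at the cost $c-\varphi$, the limiting price in Model 1 is $(D^s+\alpha+\eta-\varphi)/2$. Consumers receive half of any cut in the charge, as they would from a monopolist. In the duopoly example, \eqref{eq:Mstar} shows that limiting imports equal $K$ at $\eta=(D+8\alpha_A-4eK)/9-\alpha$.

\subsubsection{Limits on repeated trading}
Each small generator meets generator $0$ on average $qT/n$ times. For $q\le\frac12$ and $n\to\infty$, Theorem~\ref{thm:law} gives $m_T\to1$ exactly when this number is $o(n)$. It gives $m_T\to0$ exactly when this number grows faster than $n$. In this regime, dispersing the rights protects consumers only if the opportunities to trade are also limited.

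\section{Conclusion and future work}

In a linear Cournot market with one unconstrained generator and $n\ge3$ small ones of the same cost, repeated bilateral resale of transmission rights leads to the monopoly price. This happens in every equilibrium, with no conditional offers and no agreement among more than two parties. Free riding determines how long it takes and who receives the gain.

The proofs use quadratic payoffs, symmetry among the small generators and complete information. They do not cover nonlinear demand, several large traders, a large generator that is short of rights, or rules that hand idle rights to rivals. Private information deserves particular attention, because noise can remove the influence of an individual holder in a large market \cite{Segal}. It also remains open which effect prevails when rounds of resale alternate with rounds of forward trading in energy.

\clearpage
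\onecolumn
\appendix

\subsection{Backward induction: proof of Lemma~\ref{lem:rec}}\label{app:rec}

Trades are linear in $k$, surpluses are homogeneous quadratics, and the protocol is symmetric in the small generators. So the form \eqref{eq:form} is preserved. To find the six coordinates, it suffices to compute $V_0$, $W$, and the restriction of $V_j$ to $k_j=0$. All sums below run over small generators.

\emph{A round with generator $0$.} Put
\[
\sigma=\rho^2Y+(1+\rho)^2v,\qquad\xi=\rho^2\gamma+(1+\rho)^2\delta.
\]
A party to the meeting receives its old value plus its expected share of the surplus. Everyone else receives its value at the new holdings. Thus
\begin{align*}
V_0'&=V_0+\frac{\omega U}{2n}\sum_j\big((1+\rho)k_j-\rho M\big)^2,\qquad
W'=-\frac1{2n}\sum_j\big(Y|k_{-j}|^2+\sigma M_{-j}^2\big),\\
V_j'\big|_{k_j=0}&=\frac1{2n}\Big[\gamma|k|^2+(\delta+\theta\rho N)M^2+\sum_{l\ne j}\big(\gamma|k_{-l}|^2+\xi M_{-l}^2\big)\Big].
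\end{align*}
We have $\sum_jM_{-j}^2=|k|^2+(n-2)M^2$. When $k_j=0$, we also have $\sum_{l\ne j}M_{-l}^2=|k|^2+(n-3)M^2$. Hence
\begin{equation}\label{eq:hub}
\begin{aligned}
nX'&=nX+\omega(1+\rho)^2U,&\qquad nH'&=nH-\omega(1+\mu)N,\\
nY'&=(n-1)Y+\sigma,&nv'&=(n-2)\sigma,\\
n\gamma'&=(n-1)\gamma+\xi,&n\delta'&=\delta+\theta\rho N+(n-3)\xi.
\end{aligned}
\end{equation}
This gives \eqref{eq:X}. Substituting $(n-1)\rho=1-\varepsilon$ gives \eqref{eq:S} and \eqref{eq:R}.

From $N=\rho U$ we get $\rho^2u=\rho N-(n-1)\rho^2(\gamma+\delta)$, and therefore
\[
\sigma+(n-2)\xi=(1+2\rho)J+\rho N-\rho^2(\gamma+\delta).
\]
By \eqref{eq:hub}, $nU'=(n-1)[U-J+\sigma+(n-2)\xi+\theta\rho N]$, which is \eqref{eq:U}. In the same way,
\[
nJ'=(n-2)\big[(1+2\rho)J+(1+\theta)\rho N-2\rho\delta-2\rho^2(\gamma+\delta)\big].
\]
Subtract this from $nH'=nJ+2nN-\omega(1+\mu)N$ and halve to obtain \eqref{eq:N}. Finally, subtract \eqref{eq:N} from \eqref{eq:U} and use $\mu-\rho=\varepsilon$:
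\[
\tfrac n{n-1}G'=G-\varepsilon(J+\theta N)+\rho\big(J-(n-2)\delta\big)+\rho N-(n-1)\rho^2(\gamma+\delta).
\]
This is \eqref{eq:G}.

\emph{A round without generator $0$.} Put $\nu=n(n-1)$. Each pair is drawn with probability $2/\nu$, and an equal split lowers $|k|^2$ by $(k_i-k_l)^2/2$. The expected fall in $|k|^2$ is therefore $(n|k|^2-M^2)/\nu$. At $k_j=0$, the pairs not containing $j$ lower $V_j$ by $\gamma((n-1)|k|^2-M^2)/(2\nu)$ in expectation. The pairs containing $j$ raise it by $\Gamma|k|^2/(4\nu)$. Hence
\begin{equation}\label{eq:small}
\begin{aligned}
X''&=X-nX/\nu,&\quad Y''&=Y-nY/\nu,&\quad\gamma''&=\gamma+(X+Y-n\gamma)/(2\nu),\\
H''&=H+X/\nu,&v''&=v+Y/\nu,&\delta''&=\delta+\gamma/\nu.
\end{aligned}
\end{equation}
Clearly $S$ and $R$ are unchanged. With $Z=X-Y-(n-2)\gamma$, we get $N''=N+Z/(2\nu)$ and $U''=U+(n-1)Z/(2\nu)$. This proves \eqref{eq:avg} and $G''=G$. Lastly,
\[
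2\nu(L''-L)=n^2Z-2nX+2n(n-1)Y-n(n-2)(X+Y-n\gamma)=0.
\]

\subsection{The invariant region: proof of Lemma~\ref{lem:cone}}\label{app:cone}

(a) We have $U\ge v>0$. The inequalities $N,G\ge0$ say that $0\le\rho\le1/(n-1)$, that is, $\varepsilon\in[0,1]$. It follows that $\mu\ge1/(n-1)\ge\rho$. By \eqref{eq:hub} and \eqref{eq:N}, $Y',v'>0$ and $\gamma',\delta',N'\ge0$.

Let $F=U-J=Y+(n-1)\gamma+\delta$. Since $\delta\le F$,
\[
N-\rho v=\rho(U-v)=\rho\big(F+(n-2)\delta\big)\le(n-1)\rho F\le F.
\]
So $F-\theta N\ge-\rho v$. Inserting this and $G=\varepsilon U$ in \eqref{eq:G} gives
\[
\tfrac n{n-1}G'=\varepsilon(F-\theta N)+\rho v+\rho^2u\ge(1-\varepsilon)\rho v+\rho^2u=\rho^2S.
\]
This is \eqref{eq:key}, and it implies $G'\ge0$.

(b) For a round with generator $0$, it is clear that $X'\ge0$, so only $L'$ remains. By \eqref{eq:N} and \eqref{eq:hub},
\begin{align*}
nL'={}&(n-1)L+X+\big[n^2\mu-(n-1)(1+\rho)^2\big]v+n(n-1)(n-2)\rho^2\gamma\\
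&+n(n-2)\big[n(\mu+\rho+\rho^2)-(1+\rho)^2\big]\delta
+\Big[\big(\theta n^2\mu\rho+\omega(1+\rho)^2\big)U-(n-1)\rho^2Y\Big].
\end{align*}
The first bracket is nonnegative because $\mu\ge1/(n-1)$ and $1+\rho\le n/(n-1)$. The second is nonnegative because $n\mu\ge1$ and $n\ge2$. In the third, both $n^2\mu\rho$ and $(1+\rho)^2$ are at least $(n-1)\rho^2$, while $\theta+\omega=1$ and $U\ge Y$. Thus $L'\ge0$.

For a round without generator $0$, equations \eqref{eq:small} preserve $v>0$ and $X,Y,\gamma,\delta\ge0$, while $G$ and $L$ are unchanged. Since $L\ge0$,
\[
-(n-1)Z\le(n-1)Y+n(n-2)\gamma-X\le n^2N.
\]
Therefore $N''=N+Z/(2\nu)\ge\big(1-\frac{n}{2(n-1)^2}\big)N\ge0$.

\subsection{The limit law: proof of Theorem~\ref{thm:law}}\label{app:law}

Put $\Lambda_t=\sum_{i<t}x_i$, so that $\Lambda_t\le\ln(1/m_t)$. Recall that $0\le x_t\le1/n$. By Lemma~\ref{lem:bound}, each of $Y,v,u,G$ and $(n-1)N$ lies in $[0,16]$. Constants in $O(\cdot)$ are absolute.

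By \eqref{eq:S} and \eqref{eq:R},
\[
S_{t+1}=(1-2x_t)S_t+x_t\varepsilon_tu_t,\qquad R_{t+1}=R_t+\omega x_tG_t.
\]
Since $m_{t+1}^2\ge(1-2x_t)m_t^2$, the difference $d_t=S_t-nm_t^2$ satisfies $d_{t+1}\le(1-2x_t)d_t+16x_t$, with $d_0=0$. Together with \eqref{eq:jensen} and $R_0=n$, this gives, for every $q$,
\begin{equation}\label{eq:SR}
0\le S_t-nm_t^2\le8,\qquad0\le R_t-n\le16\Lambda_t.
\end{equation}

Now let $q\le\frac12$, so that $X_t\le24$ by Lemma~\ref{lem:bound}. From $nv=S-Y$ and $nH=R-X$ we obtain
\[
v_t=m_t^2+O(1/n),\qquad H_t=1+O\big((1+\Lambda_t)/n\big).
\]
Using $J=H-2N$, equation \eqref{eq:G} and $G''=G$ give
\begin{align*}
G_{t+1}-G_t&=\frac qn(1-\varepsilon_t)(v_t+\rho_tu_t)-x_t\big[U_t+(n-1)H_t-(2-\theta)(n-1)N_t\big]\\
&=\frac qn\,m_t^2-nx_t+O(q/n^2)+O\big((1+\Lambda_t)x_t\big).
\end{align*}
Multiply by $2w_t/n$, where $w_t=m_t^{-2}$, and sum over $t<T$. The left side is $O(w_T/n)$ by \eqref{eq:abel}. Since $w_{t+1}-w_t=2x_tw_t(1+O(1/n))$, we have $2\sum_{t<T}x_tw_t=w_T-1+O(w_T/n)$. Writing $\tau=qT/n^2$ and dividing by $w_T$, we find
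\begin{equation}\label{eq:final}
(1+2\tau)\,m_T^2=1+O\Big(\frac{1+\tau+\ln(1/m_T)}n\Big).
\end{equation}

Fix $\bar\tau>0$. Suppose that $m_T^2<1/(2+4\bar\tau)$ for some $T$ with $\tau\le\bar\tau$, and take the first such $T$. Then $m_T\ge\frac23m_{T-1}$, so $\ln(1/m_T)$ is bounded in terms of $\bar\tau$ alone. The left side of \eqref{eq:final} is below $\frac12$, which is impossible once $n$ exceeds a bound depending only on $\bar\tau$.

For such $n$, the logarithm is therefore bounded throughout $\tau\le\bar\tau$. By \eqref{eq:final}, $m_T-(1+2\tau)^{-1/2}\to0$ uniformly on this range, and uniformly in $q$ and $\omega$. For $\tau>\bar\tau$, both terms lie in $[0,4/\sqrt{\bar\tau}]$ by Theorem~\ref{thm:mon}. Letting $\bar\tau\to\infty$ completes the proof.

\end{document}
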